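# Sharp limits on the power of identity tests for high dimensional data with dependent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how powerful a test of $\Sigma=I_p$ can be when $p/n\to y\in(0,\infty)$, the coordinates are arbitrarily dependent, and every linear combination of them has kurtosis at most $3+\Delta$, with $\Delta\ge0$ known. Put $c=(1+\Delta/3)y$. Operator norm separation $\|\Sigma-I_p\|\ge\theta$ is detectable with uniformly vanishing errors if and only if $\theta\ge\sqrt c$. Assuming also uniformly integrable fourth moments, let $\beta(b)$ be the limiting minimax type II error, at a fixed level, against ${\rm tr}\,\Sigma-\log|\Sigma|-p\ge b$. As $b\to\infty$, the exponent $-b^{-1}\log\beta(b)$ tends to $3/(y\Delta)$ if $c<1$ and $\Delta>0$, and to $1/4$ if $c=1$. If $c>1$, then $\beta(b)$ stays bounded away from zero. Consequently, for $y<1$, the power that the likelihood ratio test has under independent entries can be guaranteed at every $b$ exactly when $\Delta=0$.

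## 1 Introduction

Tests for a large covariance matrix have been studied extensively; see Ledoit and Wolf (2002), Bai et al. (2009), Chen et al. (2010) and Cai and Ma (2013). Given i.i.d. observations $X_1,\dots,X_n\in\mathbb R^p$ with unknown mean $\mu$ and covariance matrix $\Sigma$, the basic problem is
$$H_0:\ \Sigma=I_p\qquad\text{vs}\qquad H_1:\ \Sigma\ne I_p .$$

We measure departures from $H_0$ in two ways. One is Stein's loss
$$L(\Sigma)={\rm tr}\,\Sigma-\log|\Sigma|-p,$$
which underlies the likelihood ratio test (LRT). The other is the operator norm $\|\Sigma-I_p\|$.

Wang, Cao and Miao (2013) found the limiting power of the LRT when $p/n\to y<1$, $L(\Sigma)\to b$, and the standardized data have i.i.d. entries with fourth moment $3+\Delta$. Their formula does not involve $\Delta$, and its type II error has Gaussian decay in $b$. In particular, an eigenvalue tending to zero is detected for every $y<1$. For the operator norm and Gaussian data, the detection threshold is $\sqrt y$ (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018). Further optimality results for Gaussian data are in Onatski et al. (2014) and Hansen et al. (2026).

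Less is known without independent entries. Yang et al. (2021) and Yin and Zhou (2026) calibrate particular tests under elliptical and other kinds of dependence. A bound on the kurtosis of all projections is a standard assumption in covariance estimation (Mendelson and Zhivotovskiy, 2020; Abdalla and Zhivotovskiy, 2022) and in bounds for the smallest sample eigenvalue (Yaskov, 2014; Oliveira, 2016). Those results locate detection thresholds only up to constant or logarithmic factors. For example, Yaskov's bound keeps the smallest sample eigenvalue away from zero when $(3+\Delta)y<1/16$.

Here we keep the kurtosis bound and drop independence between coordinates. One example gives lower bounds for all tests. It shows that for $\Delta>0$ the type II error decays at best exponentially in $b$, and that for $(3+\Delta)y>3$ it does not tend to zero at all. Our main work is to prove that this example is the worst case, both for the exponent in $b$ (under uniform integrability) and for the operator norm threshold. We do not determine the minimax power at a fixed $b$.

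The matching tests use cycle statistics. Such statistics estimate spectral moments in Li et al. (2014) and Kong and Valiant (2017), and they or their path analogues reach spike thresholds under independent noise in Ding et al. (2020) and Banerjee and Ma (2022). The new ingredient is a sharp variance bound for them under the kurtosis condition alone. The way we discard terms is related to the contraction criterion of Nualart and Peccati (2005) and the crossing estimates of Bandeira et al. (2023). One lower bound compares Wishart laws with consecutive degrees of freedom, as in Eldan (2015).

Section 2 states the model and the results, Section 3 evaluates the bounds numerically, and the Appendix contains the proofs.

## 2 Main Results

Let $p/n\to y\in(0,\infty)$ and
$$X_i=\Sigma^{1/2}Y_i+\mu,\qquad i=1,\dots,n,$$
where $\Sigma$ is positive definite and the $Y_i$ are independent copies of a vector $Y$. The law of $Y$, as well as $\mu$ and $\Sigma$, may change with $n$. For a known $\Delta\ge0$ we assume
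$$EY=0,\qquad EYY'=I_p,\qquad E(u'Y)^4\le3+\Delta\quad\text{for all }|u|=1.\tag{K}$$
Some results also use
$$\lim_{x\to\infty}\ \sup_n\ \sup_{|u|=1}E\big[(u'Y)^4\,1\{|u'Y|>x\}\big]=0.\tag{U}$$

Both conditions hold for i.i.d. standardized entries with a fixed law and fourth moment at most $3+\Delta$. For (U), split each entry into a bounded centred part and a centred part with small $L^4$ norm.

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and write
$$z=\Phi^{-1}(1-\alpha),\qquad \kappa=1+\Delta/3,\qquad c=\kappa y,\qquad A=\Sigma-I_p,\qquad a=\|A\|_F .$$
Our benchmark is the following.

**Theorem 1** (Theorem 3 of Wang, Cao and Miao, 2013). *Suppose the entries of $Y$ are i.i.d. with a fixed law having mean $0$, variance $1$ and fourth moment $3+\Delta$. If $y<1$ and $L(\Sigma)\to b\in(0,\infty)$, the type II error of the corrected LRT of level $\alpha$ tends to $\Phi(z-b/\sigma)$, where $\sigma^2=-2y-2\log(1-y)$.*

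Say that a sequence of tests has *level $\alpha$* if $\limsup P(\text{reject})\le\alpha$ along every sequence of null laws satisfying (K) and (U). For $b>0$ define
$$\beta(b)=\inf\ \sup\ \limsup_{n\to\infty}P(\text{accept}).$$
The infimum is over test sequences of level $\alpha$. The supremum is over sequences of laws that satisfy (K) and (U) and have $L(\Sigma)\ge b$ for all large $n$.

**Theorem 2.** *Let $b>0$.*

(i) *If $\Delta>0$, then*
$$\beta(b)\ge\Phi\Big(z-\sqrt{6b/(y\Delta)}\Big).$$

(ii) *If $c\ge1$, then*
$$\beta(b)\ge\Phi\Big(z-\sqrt{-\tfrac12\log\{1-(1-e^{-b-1})/c\}}\Big).$$

Both bounds come from a Gaussian vector that is replaced by zero with some probability. Its projections are sub-Gaussian, so heavy tails play no role.

For the upper bounds, put $H_{ij}=\frac12(X_i-X_j)(X_i-X_j)'-I_p$ and, for $k\ge2$,
$$U_k=\frac{(n-2k)!}{n!}\sum{}^{*}\ {\rm tr}(H_{i_1j_1}\cdots H_{i_kj_k}),$$
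where the sum is over $2k$ distinct indices. The case $k=2$ is the statistic of Chen et al. (2010).

Let $M=YY'-I_p$, let $\Psi=E(M\otimes M)$ be its expected Kronecker square, and set $v_k=2k\,{\rm tr}\,\Psi^k/n^k$ for $k\ge3$. Let $g$ be a centred symmetric Gaussian matrix whose entries have the same covariances as those of $M/\sqrt n$.

**Theorem 3.** *Assume* (K).

(i) *We have $EU_k={\rm tr}\,A^k$ and ${\rm Var}\,U_2\le C_0(1+a^2+a^4n^{-1/4})$, where $C_0$ depends only on $\Delta$ and the sequence $p/n$.*

(ii) *If $a$ is bounded, then for fixed $k,l\ge3$,*
$${\rm Cov}(U_k,U_l)=v_k1\{k=l\}+o(1),\qquad 0\le v_k\le2kc^k+o(1).$$

(iii) *Suppose $a$ is bounded and* (U) *holds. For fixed $J$, the Prokhorov distance between the laws of $(U_2,\dots,U_J)$ and $(U_2^*,\dots,U_J^*)$ tends to zero, where the $U_k^*$ are independent and*
$$U_2^*=\|A+g\|_F^2-E\|g\|_F^2,\qquad U_k^*\sim N({\rm tr}\,A^k,v_k)\quad(k\ge3).$$

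An eigenvalue $\theta$ of $A$ thus contributes $\theta^k$ to a statistic whose standard deviation is asymptotically at most $\sqrt{2k}\,c^{k/2}$. This gives the exact threshold, including the boundary point.

**Theorem 4.** (i) *There is a sequence of tests of $H_0$ against $\|\Sigma-I_p\|\ge\sqrt c$ whose two error probabilities tend to zero uniformly over all laws satisfying* (K).

(ii) *If $\theta>-1$ and $0<|\theta|<\sqrt c$, no such sequence exists against the alternatives $\Sigma=I_p+\theta vv'$, $|v|=1$.*

For the spiked matrix $I_p+h\sqrt y\,vv'$, the Gaussian threshold $|h|=1$ therefore becomes $|h|=\sqrt{1+\Delta/3}$. In particular, an eigenvalue $\rho\in(0,1)$ is detectable exactly when $\rho\le1-\sqrt c$.

The last theorem shows that the exponents in Theorem 2 are attained.

**Theorem 5.** (i) *If $c<1$ and $\Delta>0$, then $\lim_{b\to\infty}-b^{-1}\log\beta(b)=3/(y\Delta)$.*

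(ii) *If $c=1$, then $\lim_{b\to\infty}-b^{-1}\log\beta(b)=1/4$.*

(iii) *If $c>1$, then $\inf_b\beta(b)\ge\Phi\big(z-\sqrt{-\frac12\log(1-1/c)}\big)>0$.*

(iv) *If $\Delta=0$ and $y<1$, then $\beta(b)\le\Phi(z-b/\sigma)$ for every $b>0$.*

For the threshold in Theorem 4, dependence costs as much as reducing a Gaussian sample from $n$ to $n/\kappa$. For Stein's loss it costs more: when $c<1$, the LRT on $n/\kappa$ Gaussian observations would still have Gaussian decay in $b$. The slower decay in (i) already occurs when all eigenvalues move by order $p^{-1/2}$. At $c=1$, a single eigenvalue near zero becomes harder to detect than these alternatives.

## 3 Numerical Comparisons

The table evaluates the limiting formulas at $\alpha=0.05$ and $y=1/4$; no simulation is involved. The values $\Delta=1.5$ and $\Delta=6$ are the excess kurtoses of the Gamma law with shape 4 and of the exponential law.

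| Type II error | $b=1$ | $b=1.5$ | $b=2$ |
|---|---|---|---|
| LRT, independent entries (Theorem 1) | $0.023$ | $6.7\times10^{-5}$ | $8.5\times10^{-9}$ |
| Lower bound of Theorem 2(i), $\Delta=1.5$ | $0.0093$ | $5.7\times10^{-4}$ | $3.0\times10^{-5}$ |
| Lower bound of Theorem 2(i), $\Delta=6$ | $0.36$ | $0.21$ | $0.12$ |

In general, Theorem 2(i) rules out the power in Theorem 1 as soon as $b>6\sigma^2/(y\Delta)$.

## 4 Appendix

Write $I=I_p$ and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Let $\theta_1,\dots,\theta_p$ be the eigenvalues of $A$. Then $L(\Sigma)=\sum_i\ell(\theta_i)$, where
$$\ell(x)=x-\log(1+x)=x^2\int_0^1\frac{u\,du}{1+ux}.$$
For $|x|<1$,
$$\ell(x)=\sum_{k\ge2}\frac{(-x)^k}{k},\qquad \frac{x^2}{4}\le\ell(x)\le\frac{x^2}{2(1-|x|)}.\tag{1}$$
We also put $\gamma=y(\kappa-1)=y\Delta/3$.

### 4.1 Proof of Theorem 2

For $1/\kappa\le q\le1$, let $P_{q,D}$ be the law of $\sqrt\kappa\,\xi Z$, where $\xi\sim{\rm Bernoulli}(q)$ and $Z\sim N(0,D)$ are independent. Its covariance matrix is $\kappa qD$, and every projection has kurtosis $3/q\le3+\Delta$. Conditions (K) and (U) hold. We take $P_{1/\kappa,I}$ as the null law and write $m=\sum_i\xi_i$.

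We use a standard consequence of the Neyman–Pearson lemma and Le Cam's third lemma. If the log likelihood ratio tends in law to $N(-\delta^2/2,\delta^2)$ under the null, then every level $\alpha$ sequence has $\liminf P(\text{accept})\ge\Phi(z-\delta)$ under the alternative.

(i) Choose $\varepsilon>0$ with $p\,\ell(\varepsilon)=b$, so that $\varepsilon\sim\sqrt{2b/p}$. For large $n$ the law $P_{(1+\varepsilon)/\kappa,I}$ is defined and has $L(\Sigma)=b$. The likelihood ratio is that of the binomial variable $m$. Its logarithm has the normal limit above, with
$$\delta^2=\lim\frac{n(\varepsilon/\kappa)^2}{\kappa^{-1}(1-\kappa^{-1})}=\frac{2b}{\gamma}=\frac{6b}{y\Delta}.$$

(ii) Put $t=1-e^{-b-1}$ and $d=\lceil p/t\rceil$. Let $w$ be uniform on the unit sphere of $\mathbb R^d$, and let $v$ consist of its first $p$ coordinates. In probability, $|v|^2\to t$ and $L(I-vv')\to b+1-t>b$. It therefore suffices to bound the type II error under the mixture over $w$ of the samples from $P_{1/\kappa,I-vv'}$.

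We reveal more data: the $\xi_i$, and a $d\times m$ matrix $Z$ whose first $p$ rows give the Gaussian vectors with $\xi_i=1$. The columns of $Z$ are i.i.d. $N(0,I_d)$ under the null. Under the alternative they are i.i.d. $N(0,I_d-ww')$ given $w$. The $\xi_i$ have the same law in both cases, and $m/d\to t/c<1$ in probability.

Given $m<d$, both laws of $Z$ are invariant under left multiplication by orthogonal matrices, so $Z'Z$ is sufficient. It is Wishart with $d$ or $d-1$ degrees of freedom. Hence the likelihood ratio is
$$|Z'Z|^{-1/2}\big/E_0\big[\,|Z'Z|^{-1/2}\mid m\big].$$

Under the null, $|Z'Z|$ is a product of independent $\chi^2_\nu$ variables, $d-m<\nu\le d$. For fixed $x$, Stirling's expansion gives
$$\log E\exp\{x(\log\chi_\nu^2-E\log\chi^2_\nu)\}=x^2/\nu+O(\nu^{-2}).$$
The sum over $\nu$ tends to $x^2r$, where $r=-\log(1-t/c)$. So the centred log determinant tends to $N(0,2r)$, with convergence of moment generating functions. The log likelihood ratio then tends to $N(-r/4,r/2)$, conditionally on $m$ and hence unconditionally. This gives $\delta^2=r/2$. ∎

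### 4.2 Proof of Theorem 3

We need two lemmas. For an array $P$ with indices in $\{1,\dots,p\}$, let $\|P\|_F$ be its Euclidean norm. Let $\|P\|_\diamond$ be the largest operator norm of a matrix obtained by using one index for rows and all the others for columns.

A *network* is a product of arrays, summed over all indices, in which every index occurs exactly twice, in two different factors.

**Lemma 1.** *A network is bounded in absolute value by the product of the norms $\|\cdot\|_F$ of its factors. If a factor $P$ shares exactly one index with some other factor, $\|P\|_F$ may be replaced by $\|P\|_\diamond$.*

*Proof.* Merge two factors $P,Q$ by summing over all the indices they share. This is a matrix product, so the new array has norm at most $\|P\|_F\|Q\|_F$. If exactly one index is shared, the norm is at most $\|P\|_\diamond\|Q\|_F$. The result is again a network, and we iterate. ∎

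Let $C_{ijlm}=EM_{ij}M_{lm}$. This array is a rearrangement of $\Psi$.

**Lemma 2.** *The following hold uniformly over laws satisfying* (K).

(a) *For symmetric $B$, with $\|B\|_*$ the sum of its absolute eigenvalues,*
$$\{{\rm Var}(Y'BY)\}^{1/2}\le\sqrt{\kappa-1}\,\|B\|_*+2\sqrt\kappa\,\|B\|_F .$$

(b) *$\|C\|_F^2\le3\kappa^2p(p+2)$ and $\|C\|_\diamond=O(p^{3/4})$.*

(c) *For fixed $k\ge3$, $0\le{\rm tr}\,\Psi^k\le(\kappa^k+o(1))p^k$.*

(d) *If $\kappa=1$, then $\|C\|_F^2\sim2p^2$, and ${\rm tr}\,\Psi^k\sim p^k$ for fixed $k\ge3$.*

*Proof.* (a) For $B\succeq0$, take $u\sim N(0,B)$ independent of $Y$. Then
$$E(Y'BY)^2=\tfrac13E(u'Y)^4\le\kappa E|u|^4=\kappa\{({\rm tr}\,B)^2+2\|B\|_F^2\}.\tag{2}$$
Subtract $({\rm tr}\,B)^2$ and take square roots. For general $B$, apply this to its positive and negative parts.

(b) Let $T_{ijlm}=EY_iY_jY_lY_m$, where subscripts on $Y$ temporarily denote coordinates. As a $p^2\times p^2$ matrix, $T$ is positive semidefinite with quadratic form $B\mapsto E(Y'BY)^2$. Replacing $B$ by the matrix absolute value of its symmetric part cannot decrease this form or increase $\|B\|_F$. With $\tilde Y$ an independent copy of $Y$, (2) and (K) therefore give
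$$\|T\|\le\kappa(p+2),\qquad p^2\le{\rm tr}\,T=E|Y|^4\le\kappa p(p+2),\qquad \|T\|_F^2=E(Y'\tilde Y)^4\le3\kappa^2p(p+2).\tag{3}$$
Since $\Psi=T-I_{p^2}$,
$$\|C\|_F^2=\|\Psi\|_F^2=\|T\|_F^2-2\,{\rm tr}\,T+p^2\le\|T\|_F^2.\tag{4}$$

Summing one index of $T$ against a unit vector $u$ gives an array whose squared norm is
$$E\big[(u'Y)(u'\tilde Y)(Y'\tilde Y)^3\big]\le(3\kappa)^{1/2}\|T\|_F^{3/2}=O(p^{3/2}),$$
by Hölder's inequality. We have $C_{ijlm}=T_{ijlm}-\delta_{ij}\delta_{lm}$, and the last array has $\diamond$-norm $\sqrt p$. This proves (b).

(c) For independent copies $M_i$ of $M$, we have ${\rm tr}\,\Psi^k=E\{{\rm tr}(M_1\cdots M_k)\}^2\ge0$.

Fix $\varepsilon\in(0,1)$. By (3), only boundedly many eigenvalues $\lambda_s$ of $T$ exceed $\varepsilon p$. Let $B_s$ be corresponding orthonormal eigenmatrices. The identity $\lambda_sB_s=E[YY'(Y'B_sY)]$ shows that $B_s$ is symmetric. By Cauchy–Schwarz it also gives $\lambda_s|u'B_su|\le(3\kappa\lambda_s)^{1/2}$ for unit $u$. Thus $\|B_s\|^2\le3\kappa/\lambda_s$.

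Put $r=\sum_s\lambda_s^2$ and $R_{ijlm}=\sum_s\lambda_s(B_s)_{ij}(B_s)_{lm}$. The three arrays $R_{ijlm}$, $R_{iljm}$ and $R_{imjl}$ each have squared norm $r$. Each has inner product $r$ with $T$, because $T$ is fully symmetric. Their mutual inner products equal
$$\sum_{s,t}\lambda_s\lambda_t\,{\rm tr}(B_sB_tB_sB_t)=O_\varepsilon(p),$$
since $|{\rm tr}(B_sB_tB_sB_t)|\le\|B_s\|^2$. Expanding the squared distance from $T$ to the sum of the three arrays gives
$$3r\le\|T\|_F^2+O_\varepsilon(p).\tag{5}$$
Hence $r\le\kappa^2p^2+O_\varepsilon(p)$. For $\varepsilon p\ge1$, splitting the eigenvalues of $T$ at $\varepsilon p$ gives
$${\rm tr}\,\Psi^k\le\|T\|^{k-2}r+(\varepsilon p)^{k-2}\|\Psi\|_F^2 .$$
Divide by $p^k$, let $p\to\infty$, and then let $\varepsilon\to0$.

(d) Taking $B=I/\sqrt p$ shows $\|T\|\ge p$, so $r\ge p^2$. When $\kappa=1$, (3) and (5) give $\|T\|_F^2\sim3p^2$, and (4) gives $\|C\|_F^2\sim2p^2$. All eigenvalues of $\Psi$ are at least $-1$, so ${\rm tr}\,\Psi^k\ge(p-1)^k-p^2$. Together with (c), this proves (d). ∎

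**Parts (i) and (ii).** Unbiasedness follows from $EH_{ij}=A$ and independence. Write $M_i=Y_iY_i'-I$ and $N_{ij}=\frac12(Y_iY_j'+Y_jY_i')$. Then
$$H_{ij}=A+\Sigma^{1/2}W_{ij}\Sigma^{1/2},\qquad W_{ij}=\tfrac12(M_i+M_j)-N_{ij}.$$
The matrix $\Sigma^{1/2}$ commutes with $A$, and $\Sigma=I+A$. So $U_k-{\rm tr}\,A^k$ is a fixed linear combination of statistics $U_w$. Here $w$ is a word of length at least $k$ in the letters $A,M,N$, with at least one random letter, and $U_w$ averages the trace $h_w$ of the word over distinct sample indices.

The kernel $h_w$ has $d=\#M+2\#N$ arguments, where $\#$ counts letters. Its mean over any one argument is zero, so $EU_w^2\le\binom nd^{-1}Eh_w^2$.

Now $Eh_w^2$ is a network. It has two factors $A$ for each letter $A$, one factor $C$ for each $M$, and one factor $E(N\otimes N)$ for each $N$. Also $\|E(N\otimes N)\|_F^2=E\langle N_{12},N_{34}\rangle^2\le p^2$. Lemmas 1 and 2(b) yield
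$$EU_w^2=O\big(a^{2\#A}\,n^{-\#N}\big).\tag{6}$$
Suppose $w$ has length at least three and contains adjacent letters $A$ and $M$. Then a factor $C$ shares exactly one index with a factor $A$, and (6) improves by a factor $n^{-1/4}$.

For $k=2$, the words before expanding $W$ are, up to rotation, $AW$, $AAW$, $WW$, $AWW$ and $AWAW$. This proves (i).

For bounded $a$, only the words $M^k$ and, when $k=2$, $AM$ survive. Let $V_k=U_{M^k}$ for $k\ge2$, and let $V_1=n^{-1}\sum_i{\rm tr}(AM_i)$. Then
$$U_k={\rm tr}\,A^k+V_k+2V_1\,1\{k=2\}+o_{L^2}(1).\tag{7}$$
The $V_k$ are uncorrelated, and for $k\ge3$,
$$EV_k^2=\frac{(n-k)!}{n!}\sum_{\pi}E\big[{\rm tr}(M_1\cdots M_k)\,{\rm tr}(M_{\pi(1)}\cdots M_{\pi(k)})\big],$$
where $\pi$ runs over all permutations.

Each of the $2k$ rotations and reflections contributes ${\rm tr}\,\Psi^k$. For any other $\pi$, some two letters are neighbours in the first trace but not in the second. Their factors $C$ share exactly one index, so the term is $O(p^{k-1/4})$. Lemma 2(c) now gives (ii).

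**Part (iii): truncation.** The variable $|Y|^4/p^2$ is at most the average fourth power of the coordinates, so it is uniformly integrable by (U). Conditioning on $Y$ and using (U) again shows that $\zeta=(Y'\tilde Y)^4/p^2$ is uniformly integrable. Since $Y'\tilde Y/p\to0$ in $L^2$,
$$\eta_n=E\big[\zeta\min(1,|Y'\tilde Y|/p)\big]\to0.$$
Set
$$\tau=\max\{1,\log(1/\eta_n)\},\qquad Q=YY'1\{|Y|^2\le\tau p\},\qquad M^\circ=Q-EQ.$$
We have $\|EQ\|_F\le\sqrt p$ and $\|EQ^{\otimes2}\|_F=O(p)$. For fixed $m\ge3$, with $\tilde Q$ an independent copy of $Q$,
$$\|EQ^{\otimes m}\|_F^2=E\langle Q,\tilde Q\rangle^m\le p^{2m-2}\tau^{2m-4}\eta_n=o(p^{2m-2}).$$
Expanding the centred tensor power gives
$$\|E(M^\circ)^{\otimes m}\|_F=o(p^{m-1}),\qquad m\ge3.\tag{8}$$

The remainder $\bar Q=YY'-Q$ satisfies
$$\|E\bar Q^{\otimes2}\|_F^2\le3\kappa E\big[|Y|^41\{|Y|^2>\tau p\}\big]=o(p^2),\qquad \|E\bar Q\|_F^2\le{\rm tr}\,E\bar Q=o(p).$$
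So the covariance array of $M-M^\circ$ has norm $o(p)$. Since $Q\otimes\bar Q=0$, the covariance array of $M^\circ$ differs from $C$ by $o(p)$ in norm. Define $V_k^\circ$ using $M^\circ$ in place of $M$. Replacing one letter at a time and arguing as for (6), we get $V_k-V_k^\circ\to0$ in $L^2$.

**Part (iii): moments.** Expand a mixed moment of $V_1^\circ,\dots,V_J^\circ$, and partition the random letters according to their sample indices. No block contains two letters of the same trace, and a block of size one gives zero.

A partition with block sizes $m_j\ge2$ contributes $(1+o(1))\prod_jn^{1-m_j}$ times a network of the arrays $E(M^\circ)^{\otimes m_j}$ and copies of $A$. By (8) and Lemma 1, only pairings survive. Up to $o(1)$, each pairing contributes a network of factors $C/n$ and $A$. By Lemma 2(b), this network tends to zero if two of its factors share exactly one index.

Consider a remaining pairing and a trace of length $k\ge3$. The trace passes through distinct factors $P_1,\dots,P_k$. Each $P_j$ must share a second index with each of $P_{j-1}$ and $P_{j+1}$. It has only two further indices, those of the partner letter. Hence the partner letters form one trace of length $k$, in the same cyclic order up to reflection.

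Thus traces of length $k\ge3$ pair off with traces of equal length, and each such pair contributes $v_k$ in total. The letters of $V_1^\circ$ and $V_2^\circ$ pair among themselves. By Wick's formula, they give the mixed moments of $\langle A,g\rangle$ and $\|g\|_F^2-E\|g\|_F^2$.

All mixed moments therefore agree, up to $o(1)$, with those of these two variables together with independent $N(0,v_k)$ variables. Since $a$, $\|C/n\|_F$ and the $v_k$ are bounded, this comparison vector has a uniformly bounded moment generating function near zero. Its laws are tight, and their subsequential limits are determined by their moments. The method of moments along subsequences, together with (7), proves (iii). ∎

### 4.3 Proof of Theorem 4

(i) For $J\ge2$ put
$$G_J=\sum_{j=2}^J\frac{U_{2j}}{4jc^j},\qquad h_J=\sum_{j=2}^J\frac1{4j},$$
and reject when $G_J>h_J/2$ or $U_2>J$.

Along any sequence of laws with $a\to\infty$, Theorem 3(i) gives $U_2/a^2\to1$ in probability, so the power tends to one.

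Along any sequence with $a$ bounded, Theorem 3(ii) gives ${\rm Var}\,G_J\le h_J+o(1)$. Under $H_0$ we have $EG_J=0$. If $\|A\|\ge\sqrt c$, then ${\rm tr}\,A^{2j}\ge c^j$ and $EG_J\ge h_J$.

Apply Chebyshev's inequality along subsequences of nearly worst laws. Both maximal error probabilities have upper limit at most $4/h_J+C_0/J^2$. Since $h_J\to\infty$, letting $J=J_n\to\infty$ slowly enough proves (i).

(ii) Compare samples from $P_{1/\kappa,I}$ with the mixture of samples from $P_{1/\kappa,I+\theta vv'}$, where $v$ is uniform on the unit sphere. Suppose both errors of some test sequence tend to zero. Then they also do so conditionally on a deterministic sequence of values of $(\xi_i)$ with $p/m\to c$. This gives a consistent test in the Gaussian spiked model with $m$ observations.

For $0<\theta<\sqrt c$, Onatski et al. (2013) proved that the laws of the sample eigenvalues under $N(0,I)$ and $N(0,I+\theta vv')$ are mutually contiguous when $p/m\to c$. The eigenvalues are sufficient for our mixture problem, so this is a contradiction.

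For $-1<\theta<0$, let $\tilde v$ be an independent copy of $v$. The second moment of the likelihood ratio is
$$E\{1-\theta^2(v'\tilde v)^2\}^{-m/2}\le E\{1-(v'\tilde v)^2\}^{-\theta^2m/2}
=\frac{{\rm B}\big(\frac12,\frac{p-1-\theta^2m}2\big)}{{\rm B}\big(\frac12,\frac{p-1}2\big)}\to\Big(1-\frac{\theta^2}{c}\Big)^{-1/2},$$
where ${\rm B}$ is the beta function. A bounded second moment again excludes a consistent test. ∎

### 4.4 Proof of Theorem 5

Theorem 2 gives part (iii), and shows that the exponents in (i) and (ii) cannot exceed the stated values. It remains to construct tests.

Split $A=A_1+A_2$ spectrally, with $A_1$ retaining the eigenvalues of modulus at most $p^{-1/4}$. Put $a_j=\|A_j\|_F$.

**Lemma 3.** *Assume* (K) *and let $a$ be bounded. For fixed $\lambda>0$,*
$$\log Ee^{-\lambda U_2^*}\le3c^2\lambda^2-\frac{\lambda a_1^2}{1+2\lambda\gamma}-\lambda a_2^2+o(1).$$

*Proof.* Let $\Omega=C/n$ be the covariance operator of $g$, with eigenvalues $\omega_j$. Gaussian integration gives
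$$\log Ee^{-\lambda U_2^*}=\sum_j\big\{\lambda\omega_j-\tfrac12\log(1+2\lambda\omega_j)\big\}-\lambda\langle A,(1+2\lambda\Omega)^{-1}A\rangle .$$
The sum is at most $\lambda^2\|\Omega\|_F^2\le3c^2\lambda^2+o(1)$.

Let $q=(1+2\lambda\gamma)^{-1}$ and $D=qA_1+A_2$. Then $\|D\|_*\le q\sqrt p\,a_1+p^{1/4}a_2^2$, so Lemma 2(a) gives $\langle D,\Omega D\rangle\le\gamma q^2a_1^2+o(1)$. Therefore
$$\langle A,(1+2\lambda\Omega)^{-1}A\rangle\ge2\langle A,D\rangle-\langle D,(1+2\lambda\Omega)D\rangle\ge qa_1^2+a_2^2-o(1).\qquad∎$$

Fix $\varepsilon\in(0,\alpha)$ and put $t_0=(C_0/\varepsilon)^{1/2}$. Every test below rejects whenever $U_2>t_0$ or the test of Theorem 4(i) rejects. This uses asymptotic level at most $\varepsilon$.

By Theorems 3(i) and 4(i), after passing to subsequences we need only consider alternatives with
$$a=O(1),\qquad\|A\|<\sqrt c,\qquad L(\Sigma)\ge b.$$
For these, Theorem 3(iii) transfers Chernoff bounds from the $U_k^*$ to the $U_k$ in the limit.

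**Part (i).** No further rejection rule is needed. By (1),
$$2b\le a_1^2+\frac{a_2^2}{1-\sqrt c}+o(1).$$
Since $\gamma>0$, all large $\lambda$ satisfy $(1+2\lambda\gamma)^{-1}\le1-\sqrt c$. For such $\lambda$, Lemma 3 and Markov's inequality give
$$\beta(b)\le\exp\Big(\lambda t_0+3c^2\lambda^2-\frac{2\lambda b}{1+2\lambda\gamma}\Big).$$
Let $b\to\infty$ and then $\lambda\to\infty$. The exponent is at least $1/\gamma=3/(y\Delta)$.

**Part (ii).** Here $\gamma=1-y<1$ and $|\theta_i|<1$. Let $b\ge4$ and $s=1-e^{-b}/b$. We first show that
$$\sum_i\ell(s\theta_i)\ge b-4.\tag{9}$$
If $1+\theta_i\le e^{-b}$ for some $i$, then $1+s\theta_i\le2e^{-b}$ and $\ell(s\theta_i)\ge b-2$. Otherwise, for every $i$,
$$\ell(\theta_i)-\ell(s\theta_i)=\theta_i^2\int_s^1\frac{u\,du}{1+u\theta_i}\le\frac{(1-s)\theta_i^2}{1+\theta_i}\le\frac{\theta_i^2}{b}\le\frac{4\ell(\theta_i)}b .$$
Summing over $i$ gives (9).

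Choose $J\ge3$ with $\sum_{k>J}s^k/k\le1/6$, and put
$$F=\frac12\sum_{k=3}^J\frac{(-s)^k}{k}U_k .$$
By Theorem 3(ii),
$${\rm Var}\,F\le-\tfrac12\log(1-s^2)+o(1)\le\tfrac12(b+\log b)+o(1).$$
Reject also when $U_2+F>t_b$, where $t_b^2=(2C_0+b+\log b)/(\alpha-\varepsilon)$. By Chebyshev's inequality the combined test has level $\alpha$.

Under the alternative, (9), (1) and the choice of $J$ give
$$\frac{b-4}{2}\le\frac12\sum_i\ell(s\theta_i)\le\frac{a^2}4+EF+\frac{a^2}{12}=\frac{a^2}3+EF .$$
Let $F^*$ be $F$ with each $U_k$ replaced by $U_k^*$. It is normal and independent of $U_2^*$. Lemma 3 with $\lambda=1$ yields
$$\log Ee^{-U_2^*-F^*}\le3-\frac{a^2}3-EF+\frac{b+\log b}4+o(1)\le5-\frac b4+\frac{\log b}4+o(1).$$
Since $t_b=O(\sqrt b)$, we obtain $\beta(b)\le\exp\{-b/4+O(\sqrt b)\}$.

**Part (iv).** When $\kappa=1$, Lemma 2(a) and (d) give $\|\Omega\|\to0$, $\|\Omega\|_F^2\to2y^2$ and $v_k\to2ky^k$. Hence $\langle A,g\rangle\to0$ in probability, and Lyapunov's theorem gives $U_2^*-a^2\to N(0,4y^2)$ in law.

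Put $G=\sum_{k=2}^J(-1)^kU_k/k$. Under the null and under the remaining alternatives, Theorem 3(iii) shows that
$$G-EG\to N(0,\sigma_J^2)\ \text{ in law},\qquad\sigma_J^2=\sum_{k=2}^J\frac{2y^k}{k}.$$
Reject also when $G>\sigma_J\Phi^{-1}(1-\alpha+\varepsilon)$. The combined test has level $\alpha$.

Let $\delta_J=4\sum_{k>J}y^{k/2-1}$, and take $J$ large enough that $\delta_J<1$. By (1) and $\|A\|<\sqrt y$,
$$EG\ge L(\Sigma)-\delta_Ja^2/4\ge(1-\delta_J)b.$$
Thus
$$\beta(b)\le\Phi\big(\Phi^{-1}(1-\alpha+\varepsilon)-(1-\delta_J)b/\sigma_J\big).$$
As $J\to\infty$, we have $\delta_J\to0$ and $\sigma_J\to\sigma$. Letting also $\varepsilon\to0$ proves (iv). ∎
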